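# Complexity of Learning: The Case of Random Don't Cares

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oláh and Szepesvári traced the hardness of loading fully connected layered networks to the don't care symbols in the responses. We show that when these symbols fall at random, their price is a doubling of the narrowest layer. Take any task that can be performed through a hidden layer of $n$ neurons, and erase its response bits independently, at any rate. For fixed $n$ and $\varepsilon$, all but an $\varepsilon$ fraction of the items can be loaded in polynomial time through $2n+O(\log(n/\varepsilon))$ neurons. Under the Kesten–Stigum conjecture the factor two is optimal.**

## I. Introduction

Judd [1] asked which restrictions make the training of neural networks tractable. Oláh and Szepesvári [2] considered fully connected layered networks with arbitrary node functions. They found that loading is easy when every response is given in full, and NP-complete when responses may contain don't care symbols.

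Extra neurons do not remove this difficulty. It is now known to be NP-hard to color a 3-colorable graph with any constant number of colors [3], and even to find in it an independent set of any constant density [4]. Let the vertices be items, and let each edge be an output that is specified, with opposite values, only on its two ends. It follows that for tasks performable through two hidden neurons, it is NP-hard to load one percent of the items through any constant number of neurons.

In that construction an adversary chooses both the task and the positions of the don't cares. Here we leave the task to the adversary and choose only the positions at random. We prove two theorems.

- Every task performable through $n$ neurons can be loaded after erasure, up to an $\varepsilon$ fraction of its items, through $2n+O(\log(n/\varepsilon))$ neurons. The running time is a function of $n$ and $\varepsilon$ times a fixed polynomial in the size of the task (Theorem IV.1).
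- Under the Kesten–Stigum conjecture, no polynomial algorithm loads even half of the items through $2n-\log_2 n-6$ neurons (Theorem V.1).

The first theorem assumes nothing about the erasure rate, the numbers of items and outputs, the frequencies of the responses, or the distances between them.

The earlier algorithms known to us aim at recovering a hidden structure, and need conditions under which recovery is possible. Alon and Kahale [5] color sufficiently dense symmetric planted graphs. Xu et al. [6] cluster erased binary matrices with randomly generated blocks. Moitra and Saks [7] recover the frequent strings of a population at a constant erasure rate. Closest to Section III are the Grothendieck method of Guédon and Vershynin [8] and the analysis by Giraud and Verzelen [9] of the semidefinite program of Peng and Wei [10]. Both require separated classes. Closest to Section IV is the estimation of a row space from pairs of observed entries by Cao, Liang and Valiant [11]. We use ideas from these last works. The new difficulty is that the responses may lie at many scales of distance, and need not be recoverable at all.

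## II. Terminology

### A. Tasks

A *binary task* $T$ has $t$ items. Item $i$ consists of a stimulus in $\{0,1\}^s$ and a response $M_i\in\{0,1\}^r$. The stimuli are distinct.

The *erasure* $T_p$ keeps each response bit with probability $p\in(0,1]$, independently, and replaces the others by $*$. Let $\omega_{ij}$ indicate that $M_{ij}$ is kept, and put

$$\xi_{ij}=\omega_{ij}-p,\qquad c=pt,\qquad \psi_{ii'}=p\,|\{j:M_{ij}\ne M_{i'j}\}|.$$

We call $\psi$ the *distance*. Two items *conflict* at an output if both are specified there, with different values. Let $A_{ii'}$ count these outputs, so that $\mathbb E A_{ii'}=p\psi_{ii'}$. For a set $S$ of items, $A(S)$ and $\psi(S)$ denote sums over the ordered pairs in $S$.

### B. Architectures and groupings

A set of items without conflicts is a *compatible group*. As shown in [2], $K$ disjoint compatible groups can be loaded into any fully connected layered (FCL) network with look-up node functions whose hidden layers have at least $\lceil\log_2K\rceil$ neurons. The hidden layers carry the index of the group.

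With threshold neurons, layers of sizes $(s,t,\lceil\log_2K\rceil,K,r)$ suffice. They recognize the stimulus, encode its group, recognize the group, and produce the response.

Conversely, the states of a hidden layer of $n$ neurons divide the correctly performed items into at most $2^n$ compatible groups.

### C. The computational problem

Let $\mathrm{opt}_n(T)$ be the number of items that carry one of the $2^n$ most frequent responses. This is the largest number of items of $T$ that can be performed through $n$ neurons. Given $T_p$ and $p$, we want few compatible groups that together contain nearly $\mathrm{opt}_n(T)$ items.

### D. Conventions

Fix integers $k\ge2$ and $L\ge C_0\log k$, where $C_0$ is a large absolute constant. Fix also at most $k$ disjoint *classes* $B_a$, unknown to the algorithm. Each consists of at least $t/(kL)$ items with a common response $M_a$. The items in these classes are *regular*.

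Implied constants are absolute. A quantity is *negligible* if it is at most $(kL)^{O(1)}e^{-\Omega(L)}$. Convex programs, eigenvectors and random draws are computed to polynomially many bits, which does not affect the estimates.

Write $\|Q\|_{\square}=\max x^\top Qy$, the maximum being over sign vectors $x,y$. We use the following facts.

- *Grothendieck's inequality* (see [8]). If $X\succeq0$ has diagonal entries at most $\delta$, then $|\langle Q,X\rangle|\le2\delta\|Q\|_\square$.
- *Chernoff's bounds.* A binomial variable $Y$ of mean $\mu$ satisfies $\Pr[Y\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Y\ge8x]\le e^{-8x}$ for $x\ge\mu$.
- *Janson's inequality* [12]. Let $Y$ be a sum of products $I_\gamma$ of independent 0–1 variables, with mean $\mu$. Let $\bar\Delta$ be the sum of $\mathbb EI_\gamma I_{\gamma'}$ over ordered pairs sharing a variable, including $\gamma=\gamma'$. Then $\Pr[Y\le\mu/2]\le\exp(-\mu^2/8\bar\Delta)$.

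Finally, any family of disjoint sets of items can be *repaired*. Form the graph of conflicting pairs that lie in a common set, and delete the vertices of a maximal matching. The sets become compatible, and the loss is at most twice the size of any vertex cover of this graph.

## III. Loading with few specified bits per output

### A. Conflicts and distances

We begin with a bound on quadratic noise. It will be used twice, with the roles of items and outputs exchanged.

**Proposition III.1** *Let $U,V$ be finite sets, and let $\xi_{uv}=\omega_{uv}-p$ with independent Bernoulli$(p)$ variables $\omega_{uv}$. For $v\in V$ let $a_v,b_v\in\{-1,0,1\}^U$, $\mu_v=p\|a_v\|^2$ and $\nu_v=p\|b_v\|^2$. Let $Q$ have zero diagonal and other entries*

$$Q_{uu'}=\sum_v a_{uv}b_{u'v}\,\xi_{uv}\xi_{u'v}.$$

*Put $\Sigma=\sum_v\mu_v\nu_v$. For $D\ge1$, let $\Sigma'$ be the part of this sum in which $\max(\mu_v,\nu_v)>D$. Then*

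$$\mathbb E\|Q\|_\square=O\big(\sqrt{|U|\Sigma}+|U|D+e^{-D}\Sigma+\Sigma'\big).$$

*Proof.* The matrix $Q$ is four times the average of its restrictions to $I\times(U\setminus I)$, over all $I\subset U$. We may therefore suppose that every $a_v$ is supported in $I$ and every $b_v$ outside $I$, keeping $\mu_v,\nu_v$ as upper bounds. Symmetrizing the two sides in turn costs another factor four, and replaces each $\xi_{uv}$ by $\omega_{uv}$ times an independent random sign.

Let $f_v$ and $g_v$ count the indices with $\omega_{uv}=1$ in the supports of $a_v$ and $b_v$. They are independent, and $v$ contributes at most $f_vg_v$ to the norm. The indices counted in $\Sigma'$ thus contribute at most $\Sigma'$ in expectation. For the other indices,

$$\mathbb E[f_v;\,f_v>9D]\le\mu_v\Pr[f_v\ge8D]\le\mu_ve^{-D},$$

and similarly for $g_v$. Hence those with $\max(f_v,g_v)>9D$ contribute at most $2e^{-D}\Sigma$.

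Fix $\omega$ and keep the remaining indices. For sign vectors $x,y$ we have $x^\top Qy=\sum_vZ_vZ'_v$, where the factors are independent sums of $f_v$ and $g_v$ random signs. For $0<\theta\le1/(13D)$,

$$\mathbb Ee^{\theta Z_vZ'_v}\le\mathbb Ee^{\theta^2f_v(Z'_v)^2/2}\le(1-\theta^2f_vg_v)^{-1/2}\le e^{\theta^2f_vg_v}.$$

The expected maximum over $x,y$ is therefore at most $|U|(\ln4)/\theta+\theta\sum_v f_vg_v$. Optimize $\theta$, and average over $\omega$ by Jensen's inequality. □

Applied directly to $A$, this bound would be governed by the largest distances in the task. We avoid this by giving distant pairs less weight. The weights occur only in the analysis. For the rest of this section put

$$\varphi=(k+k^2/c)L^{12},\qquad W_{ii'}=\frac1{\varphi+\psi_{ii'}},\qquad\beta=2kL^4.$$

A $t\times t$ matrix is *admissible* if it is positive semidefinite and nonnegative, its row sums are at most 1, and its diagonal entries are at most $\beta/t$. Define

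$$Z=\frac1t\sup_{X\text{ admissible}}\Big|\sum_{i,i'}X_{ii'}W_{ii'}\big(A_{ii'}/p-\psi_{ii'}\big)\Big|.$$

**Proposition III.2** *For every task and every $p$, $\mathbb EZ=O(L^{-2})$.*

*Proof.* Write $A/p-\psi=H+N/p$, where

$$H_{ii'}=\sum_{j:M_{ij}\ne M_{i'j}}(\xi_{ij}+\xi_{i'j}),\qquad N_{ii'}=\sum_{j:M_{ij}\ne M_{i'j}}\xi_{ij}\xi_{i'j}.$$

Each $W_{ii'}H_{ii'}$ has mean zero and variance at most $1/\varphi$. An admissible matrix has $\|X\|_F^2\le\beta$. By the Cauchy–Schwarz inequality, $H$ contributes at most $\sqrt{\beta/\varphi}$ to $\mathbb EZ$.

For $N$ we use

$$W_{ii'}=\int_0^\infty e^{-\lambda\varphi}e^{-\lambda\psi_{ii'}}\,d\lambda .$$

As in bit-sampling hashing [13], select each output with probability $1-e^{-\lambda p}$, and divide the items into cells according to their true responses on the selected outputs. Two items share a cell with probability $e^{-\lambda\psi_{ii'}}$. Thus the entrywise product $W\circ N$ is a mixture of restrictions of $N$ to pairs in a common cell.

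Such a restriction equals $Q+Q^\top$, with $Q$ as in Proposition III.1. Here $U$ is the set of items, and an index $v$ is an output together with a cell. The vectors $a_v$ and $b_v$ indicate the items of that cell whose bit is one and zero, respectively. Take $D=c+L$, so that $\Sigma'=0$. The average of $\Sigma$ over the partition is at most

$$p\sum_{i,i'}\psi_{ii'}e^{-\lambda\psi_{ii'}}\le pt^2/\lambda .$$

Use the right side under the square root, and the left side in the term $e^{-D}\Sigma$. Integration gives

$$\mathbb E\|W\circ N\|_\square=O\big(t\sqrt{c/\varphi}+t(c+L)/\varphi+tce^{-L}\big).$$

Grothendieck's inequality now yields

$$\mathbb EZ=O\Big(\sqrt{\frac\beta\varphi}+\frac\beta{\sqrt{c\varphi}}+\frac{\beta(c+L)}{c\varphi}+\beta e^{-L}\Big)=O(L^{-2}).\qquad\square$$

### B. Results

**Proposition III.3** *Let $t>kL^2$. In polynomial time one can find at most $2kL^3$ disjoint clusters $C$ with the following properties. They contain subsets $C^\circ$, unknown to the algorithm, for which*

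$$\mathbb E\sum_C|C\setminus C^\circ|=O(t/L),\qquad \mathbb E\sum_C\frac{A(C^\circ)}{|C|}=O(c\varphi).$$

*The expected number of regular items outside the clusters is $O(t/L)$.*

*Proof.* Write $\sigma_i$ for the row sums of a symmetric matrix $X$. Maximize $\sum_i\sigma_i$ subject to

$$X\succeq0,\quad X\ge0,\quad \sigma_i\le1,\quad X_{ii}\le\frac{kL^2\sigma_i+1}t,\quad X_{ii'}=0\text{ if }A_{ii'}>0.$$

Within the subspace given by the last condition, the feasible set contains a ball of radius $t^{-O(1)}$ near $I/(2t)$. So a feasible $X$ within 1 of the optimum can be found in polynomial time. It is admissible, and its entries are at most $2kL^2/t$.

Let $\delta$ have entries $1-\sigma_i$ on one class and zero elsewhere. If $\|\delta\|_1\ge t/(kL^2)$, then $X+\delta\delta^\top/\|\delta\|_1$ is feasible and improves the objective by more than 1. This is impossible. Hence at most $2t/L^2$ regular items have $\sigma_i<1/2$.

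The matrix $X$ vanishes on conflicting pairs, and $W_{ii'}\psi_{ii'}>1/2$ when $\psi_{ii'}>\varphi$. Therefore

$$\sum_{\psi_{ii'}>\varphi}X_{ii'}\le2tZ.\tag{1}$$

We round in the manner of Kleinberg and Tardos [14]. In each of $2kL^3$ rounds choose a uniform item $z$ as the center of a new cluster. Each unassigned item $i$ joins it with probability $tX_{iz}/(2kL^2)$. An item remains unassigned with probability at most $e^{-\sigma_iL}$. Then discard the clusters with fewer than $t/(2kL^4)$ items, losing at most $t/L$ items. This proves the last assertion.

Let $C^\circ$ consist of the items of $C$ within distance $\varphi$ of its center. By (1), the expected number of other clustered items is at most $2Lt\,\mathbb EZ=O(t/L)$.

The matrix $Y=\sum_C\mathbf 1_{C^\circ}\mathbf 1_{C^\circ}^\top/|C|$ is also admissible, and $W\ge1/(3\varphi)$ on its support. Hence

$$\sum_C\frac{A(C^\circ)}{|C|}\le3\varphi\sum_{i,i'}Y_{ii'}W_{ii'}A_{ii'}\le3\varphi pt(1+Z).\qquad\square$$

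**Theorem III.1** *In time polynomial in the input size, $k$ and $L$, one can find $O((k^2+ck)L^{13})$ disjoint compatible groups that miss $O(t/L)$ regular items in expectation.*

*Proof.* If $t\le kL^2$, use singletons. Otherwise distribute the items of each cluster $C$ uniformly and independently among $\lceil Lc\varphi|C|/t\rceil$ sets. This gives at most $Lc\varphi+2kL^3$ sets.

The expected number of conflicting pairs that lie in some $C^\circ$ and in a common set is $O(t/L)$. One item from each such pair, together with the sets $C\setminus C^\circ$, gives a vertex cover. Repair the sets. □

## IV. Loading at an arbitrary rate

Theorem III.1 is sufficient when $c$ is not much larger than $k$. For larger $c$, each output is specified many times in every class, and we can look for strings that approximate the responses. In the next two propositions we assume access to several independent erasures at rate $p$. For a set $J$ of outputs, $d$ denotes $p$ times the Hamming distance on $J$.

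### A. First approximations

**Proposition IV.1** *Let $c\ge kL^{12}$. From two erasures one can compute in polynomial time a set $J$ of outputs and at most $2kL^3$ strings in $\{0,1\}^J$ such that:*

*(a) Given the first erasure and the choices based on it, the events $j\notin J$ are independent and have a common probability at most $e^{-L}/c$.*

*(b) The classes for which no string $v$ has $d(v,M_a)\le(kL)^{23}$ have expected total size $O(t/L)$.*

*Proof.* Apply Proposition III.3 to the first erasure. Here $\varphi\le2kL^{12}$. Except with probability $O(1/L)$, every cluster has $A(C^\circ)\le Lc\varphi t$.

We clean each cluster as follows. While its remaining part $S$ has $A(S)>2Lc\varphi t$, choose a pair in $S$ with probability proportional to $A_{ii'}$ and delete both items. On the event above, each step removes an item of $C\setminus C^\circ$ with probability at least $1/2$. So $O(t/L)$ items are deleted in expectation. Discard the cleaned clusters with fewer than $t/(2kL^4)$ items, losing at most $t/L$ more.

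For a fixed set $S$, Janson's inequality applies to $A(S)/2$ with $\bar\Delta\le\mu(1+2c)$. A union bound shows that, except with probability $e^{-t}$, all sets $S$ satisfy

$$p\psi(S)\le2A(S)+32t(1+2c).$$

Each cleaned cluster then has $\psi(S)=O(kL^{13}t^2)$.

Suppose that a class has at least $t/(2k^2L^4)$ items in one cleaned cluster $S$. The average distance from its response to the items of $S$ is then $O(k^4L^{21})$. Every other class has at most $t/(kL)$ items in cleaned clusters, so those classes have expected total size $O(t/L)$.

Let $J$ consist of the outputs at which every cleaned cluster has a specified bit in the second erasure. An output is omitted with probability at most $2kL^3\exp(-c/(2kL^4))\le e^{-L}/c$. This gives (a).

Form a string for each $S$ by choosing, at each $j\in J$, one of its specified bits uniformly. The probability that $j\in J$ and this bit differs from $M_{aj}$ is at most the fraction of $S$ that differs from $M_a$ at $j$. Markov's inequality gives (b). □

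### B. Improving the approximations

We subtract a nearby string from each response. The remainder is sparse, so its erasure produces less noise. We then find a small subspace that captures most of the remainder.

**Proposition IV.2** *Let $c\ge kL^{12}$, and let $\phi\ge L$ satisfy $c\phi\ge k^2L^{24}$. Fix $J$ and at most $k$ strings in $\{0,1\}^J$. Call a class* served *if one of them has $d(v,M_a)\le\phi$. From three fresh erasures one can list $\exp((kL)^{O(1)})$ strings, in polynomial time per string, such that the served classes with no listed string within $\phi/L^3$ have expected total size $O(t/L^2)$.*

*Proof.* All outputs in this proof belong to $J$.

*The remainders.* Accept item $i$ if, in the first erasure, it disagrees with one of the given strings in at most $8\phi$ specified bits. Choose such a string $v$ and put $R_i=M_i-v$. For other items put $R_i=0$. Let $\rho_i=p\|R_i\|^2$.

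An item at distance $x>16\phi$ from a string passes its test with probability at most $e^{-x/8}$. An item of a served class is rejected with probability at most $e^{-8\phi}$. By Markov's inequality, except with negligible probability, at least half of every served class is accepted and

$$\sum_{\rho_i>16\phi}\rho_i^2\le te^{-L/2}.\tag{2}$$

Fix such an outcome. Put

$$\Gamma=\sum_iR_iR_i^\top,\qquad m_j=\Gamma_{jj},\qquad\tau=t\phi/p.$$

Then $\operatorname{tr}\Gamma\le17\tau$ and $\sum_i\rho_i^2=O(t\phi^2)$.

*The levels.* From the second erasure compute $\hat m_j=\min\big(t,\;p^{-1}\sum_i\omega_{ij}R_{ij}^2\big)$. For each $m=2^ut/(16kL)\le t$, where $u=0,1,\dots$, define the level

$$J_m=\{j:m\le\hat m_j<2m\}.$$

There are at most $L$ levels, and $\mathbb E|J_m|\le17\tau/m$.

Call $j$ *bad* if $m_j\ge t/(8kL)$ and $\hat m_j<m_j/2$. This has probability at most $e^{-L}$. A good output in $J_m$ has $m_j\le4m$. A good output in no level has $m_j<t/(8kL)$.

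*Estimating $\Gamma$.* Fix a level. From the third erasure form the matrix on $J_m$ with entries

$$G_{jj'}=p^{-2}\sum_i\omega_{ij}\omega_{ij'}R_{ij}R_{ij'}\quad(j\ne j'),\qquad G_{jj}=p^{-1}\sum_i\omega_{ij}R_{ij}^2.$$

Let $\hat G$ be its nearest point, in Frobenius norm, among the positive semidefinite matrices with diagonal at most $4m$. This convex set contains the matrix $\Gamma_0$ obtained by restricting $\Gamma$ to $J_m$ and setting the bad rows and columns to zero.

Write $G-\Gamma_0=H+p^{-2}Q$, where $Q$ is the off-diagonal part of $\big(\sum_i\xi_{ij}\xi_{ij'}R_{ij}R_{ij'}\big)_{jj'}$. The matrix $H$ has two parts.

- The terms linear in $\xi$ have expected squared norm $O(p^{-3}\sum_i\rho_i^2)=O(\tau^2/c)$.
- The entries of $\Gamma$ that were set to zero have expected squared norm $O(e^{-L}\tau^2)$, because $\Gamma_{jj'}^2\le m_jm_{j'}$.

Apply Proposition III.1 with $U=J_m$, with $a_i=b_i=R_i$ restricted to $J_m$, and with $D=16\phi$. Using (2) and averaging over $J_m$, we get

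$$\mathbb E\|Q\|_\square=O\big(\phi\sqrt{t\tau/m}+\phi\tau/m+t\phi^2e^{-L/2}\big).$$

The nearest point satisfies $\|\hat G-\Gamma_0\|_F^2\le\langle G-\Gamma_0,\hat G-\Gamma_0\rangle$. The Cauchy–Schwarz and Grothendieck inequalities therefore give

$$\|\hat G-\Gamma_0\|_F^2\le\|H\|_F^2+32mp^{-2}\|Q\|_\square .$$

Since $m\le t$, we conclude that

$$\mathbb E\|\hat G-\Gamma_0\|_F^2=O\Big(\frac{\tau^2}c+\frac{\tau^2}{\sqrt{c\phi}}+\tau^2e^{-L/2}\Big)=O\Big(\frac{\tau^2}{kL^{12}}\Big).\tag{3}$$

*The subspace.* Let $\Pi_m$ project onto the top $kL^{12}$ eigenvectors of $\hat G$, or onto all of them if there are fewer. The matrix $\Gamma_0$ is within Frobenius distance $\operatorname{tr}\Gamma_0/\sqrt{kL^{12}}$ of a matrix of rank at most $kL^{12}$. By the optimality of spectral truncation,

$$\|\Pi_m^\perp\Gamma_0\Pi_m^\perp\|_F\le2\|\hat G-\Gamma_0\|_F+\frac{17\tau}{\sqrt k\,L^6}.\tag{4}$$

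For a served class let $t_a\ge|B_a|/2$ be the number of its accepted items, and let $\bar R_a$ be their mean remainder. Then $\bar R_a=M_a-\bar v_a$, where $\bar v_a$ is an average of the given strings. Let $x_{a,m}$ equal $\bar R_a$ on the good outputs of $J_m$ and zero elsewhere.

The matrix $\sum_at_ax_{a,m}x_{a,m}^\top$ has rank at most $k$ and is dominated by $\Gamma_0$ in the semidefinite order. So (3) and (4) imply

$$\mathbb E\sum_at_a\|\Pi_m^\perp x_{a,m}\|^2\le\sqrt k\;\mathbb E\|\Pi_m^\perp\Gamma_0\Pi_m^\perp\|_F=O(\tau/L^6).$$

Let $E$ be spanned by the given strings and the ranges of all the $\Pi_m$. Its dimension is $(kL)^{O(1)}$, and it contains

$$y_a=\bar v_a+\sum_m\Pi_mx_{a,m}.$$

The bad outputs contribute at most $17\tau e^{-L}$ in expectation to $\sum_a t_a\|\bar R_a\|^2$. At a good output in no level, $|\bar R_{aj}|\le m_j/t_a\le1/4$. We can therefore write

$$M_a-y_a=w_a+w'_a,\qquad\|w'_a\|_\infty\le\tfrac14,\qquad\mathbb E\sum_a|B_a|\,\|w_a\|^2=O(\tau/L^5).\tag{5}$$

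*The list.* We have $\|\bar R_a\|^2\le17\tau/t_a$. Hence $y_a$ lies within Euclidean distance $O(\sqrt{kL\phi/p})$ of a string that serves the class. Around each given string take the ball of this radius in $E$, and in it a grid that is an $\eta$-net, where $\eta^2=\phi/(64pL^3)$. Round all its points to $\{0,1\}^J$. The list has the required size.

If $\|y-y_a\|\le\eta$, the rounding of $y$ differs from $M_a$ only where $w_a+y_a-y$ has absolute value at least $1/4$. There are at most $32(\|w_a\|^2+\eta^2)$ such outputs. Thus a class fails only if $\|w_a\|>\eta$. By (5), the failing classes have expected total size $O(\tau/(L^5\eta^2))=O(t/L^2)$. □

### C. Results

**Theorem IV.1** *There is a randomized algorithm with the following property. Let $T$ be any binary task, $p\in(0,1]$, $n\ge1$ and $0<\varepsilon<1/2$. Given $T_p,p,n,\varepsilon$, it finds at most $4^n(n/\varepsilon)^{O(1)}$ disjoint compatible groups. With probability at least $1-\varepsilon$ they contain at least $\mathrm{opt}_n(T)-\varepsilon t$ items. The running time is $\exp((2^n/\varepsilon)^{O(1)})$ times a fixed polynomial in the input size.*

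*In particular, if $T$ is performable through $n$ neurons, then with this probability all but $\varepsilon t$ items of $T_p$ are loaded through $2n+O(\log(n/\varepsilon))$ neurons.*

*Proof.* Put $k=2^n$ and $L=\lceil C_1(n+\varepsilon^{-2})\rceil$, with $C_1$ large. As classes take the items of each of the $k$ most frequent responses that occurs at least $t/(kL)$ times. At least $\mathrm{opt}_n(T)-t/L$ items are regular.

We construct several families of $O(k^2L^{27})$ groups, one of which misses $O(t/L)$ regular items in expectation. The algorithm returns the family containing the most items, and Markov's inequality gives the theorem. If $c\le kL^{14}$, Theorem III.1 supplies the family. Suppose that $c>kL^{14}$.

Split the items into two halves by fair coins. Except with negligible probability, each half receives at least a third of all items and of every class. We use the first half to group the second, then exchange their roles and take the union of the groups.

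*Finding the strings.* From the first half we can simulate $L$ independent erasures at rate $p/L$. To do so, thin the specified bits to rate $1-(1-p/L)^L$, and distribute each survivor according to the conditional law of $L$ independent trials with at least one success. Propositions IV.1 and IV.2 apply to this half with $3k$ in place of $k$. Its value of $c$ is some $c'\ge c/(3L)\ge3kL^{12}$.

Proposition IV.1 gives a set $J$ and strings with radius $(3kL)^{23}$. Now repeat the following step. Let $\phi$ be the maximum of $L$ and the current radius. If $c'\phi<(3k)^2L^{24}$, stop with radius $\phi$. Otherwise apply Proposition IV.2, which gives radius $\phi/L^3$, and stop if $\phi=L$. There are $O(\log(kL))$ steps, so $L$ erasures suffice.

Whenever a list is produced, the algorithm tries every choice of at most $k$ strings from it. This makes $\exp((kL)^{O(1)})$ branches. We follow the branch that chooses a string within the current radius for each class that still has one. These choices do not depend on the unused erasures. The classes lost along the branch have expected total size $O(t/L)$.

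Return to distances measured at rate $p$, which multiplies the radius by $L$. Each surviving class now has a string $v_a$ with $d(v_a,M_a)\le\rho$, where $\rho$ is known and either

$$\text{(i) }\rho=1/L,\qquad\text{or}\qquad\text{(ii) }\rho\ge L\text{ and }c\rho=O(k^2L^{26}).$$

Put $\bar\rho=\max(\rho,L)$, and note that $\bar\rho\le(kL)^{O(1)}$.

*Assigning the items.* For an item $i$ of the second half, let $e_{ia}$ count its specified bits in $J$ that differ from $v_a$.

In case (i), assign it to some $a$ with $e_{ia}=0$, if there is one. In case (ii), use the exponential mechanism [15]: assign it to $a$ with probability proportional to $2^{-e_{ia}}$, and leave it unassigned with probability proportional to $2^{-9\rho}$. In both cases, an item of a surviving class is unassigned with probability $O(1/L)$.

Call an item *stray* if it is assigned to a class whose response is at distance more than $80\bar\rho$ from its own. Consider an item $i$ and a class $a$ that are so far apart. By Proposition IV.1(a) and Chernoff's bounds, except with negligible probability, item $i$ has at least $20\bar\rho$ specified bits in $J$ that differ from $M_a$, and at most $8\bar\rho$ specified bits where $v_a$ differs from $M_a$. Then $e_{ia}\ge12\bar\rho$. Thus an item is stray with negligible probability.

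Two non-stray items with the same assignment are within distance $160\bar\rho$. The expected number of conflicts outside $J$, among all pairs within this distance, is at most

$$t^2\cdot160p\bar\rho\cdot e^{-L}/c',$$

which is a negligible multiple of $t$. In case (i), items with the same assignment have no conflicts inside $J$. It only remains to repair these at most $k$ sets.

*Conflicts inside $J$ in case (ii).* Condition on everything computed from the first half. The items of the second half are then independent. Let $\pi_{ia}$ be the probability that $i$ is assigned to $a$, and put $\mu_a=\sum_i\pi_{ia}$.

Specifying one more bit at most doubles any assignment probability. Hence the probability that $i$ is assigned to $a$ and specified at a given output is at most $2p\pi_{ia}$. The expected number of conflicts among non-stray items assigned to $a$ is therefore $O(p\rho\mu_a^2)$.

Distribute the items assigned to $a$ uniformly among $g_a=1+\lfloor Lp\rho\mu_a\rfloor$ sets. The algorithm does not know $\mu_a$, but it can try all tuples of positive integers with

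$$\sum_ag_a\le k+Lc\rho=O(k^2L^{27}).$$

For the correct tuple, the expected number of these conflicts that remain within a set is $O(t/L)$. The strays, together with one item from each remaining conflict, form a vertex cover. Repair the sets. □

## V. The factor two is necessary

In the *planted coloring model*, $t$ vertices receive independent uniform colors from $\{1,\dots,k\}$. Each pair with different colors is joined independently with probability $\kappa=Dk/((k-1)t)$, so the average degree is about $D$. We use the Kesten–Stigum conjecture in the following one-sided form.

**Hypothesis KS.** *For fixed $k$ and $D<(k-1)^2$, no randomized polynomial time test accepts the planted graph with probability bounded away from zero, while accepting the Erdős–Rényi graph $G(t,D/t)$ with probability tending to zero.*

The threshold was predicted by Decelle et al. [16], and is supported by lower bounds for low-degree polynomials [17], [18].

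**Theorem V.1** *Assume Hypothesis KS, and fix $n\ge5$. No polynomial time algorithm has the following property: for every $p$ and every task $T$ performable through $n$ neurons, with probability at least $1/2$ it loads half of the items of $T_p$ through at most $2n-\log_2n-6$ neurons.*

*Proof.* Put $k=2^n$ and $D=k^2/8$. We turn a graph into an erased task. The edges will provide the conflicts. Agreements between items also carry information about the colors, and we hide it among many constant outputs.

Let $p=t^{-5}$ and $r=t^{11}$. Given the colors, generate the outputs of a task $T$ independently. With probability $\theta$, an output has an independent fair bit for each color. Otherwise it is *constant*: it has one fair bit for all items. Choose $\theta=O(t^{-2})$ so that

$$rp^2(1-p)^{t-2}\,\theta/2=\lambda,\qquad\text{where }\lambda=-\ln(1-\kappa).$$

The task has at most $k$ responses.

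Given only a graph, construct an erased task as follows. For every edge draw a Poisson$(\lambda)$ number, conditioned to be positive. Create that many outputs, specified only on the two ends, with opposite values in random order. Fill the remaining outputs with independent erased constant outputs, and shuffle. (The test below rejects in the unlikely event that the edges need more than $r$ outputs.) The conflict graph of this task is the given graph.

We claim that for a planted graph the result is within total variation distance $o(1)$ of $T_p$. Fix the colors. Call an output *special* if exactly two of its bits are specified and they differ. An output of $T_p$ is special with probability $O(t/r)$. By Poisson approximation, the numbers of special outputs on the differently colored pairs are jointly within distance $O(t^2/r)$ of independent Poisson$(\lambda)$ variables. This is their law in the construction.

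Given the special outputs, the other outputs of $T_p$ are independent. Compare their law, before normalization, with that of an erased constant output.

- Outcomes with at most one specified bit have the same mass.
- Outcomes with two equal specified bits have masses in ratio $1$ or $1-\theta/2$.
- Outcomes with at least three specified bits have total mass at most $t^3p^3$ under both laws.

After normalization, the squared Hellinger distance is

$$O(t^2p^2\theta^2+t^3p^3+t^2/r^2)=O(t^{-12}).$$

Its sum over $r$ outputs tends to zero, which proves the claim.

Run the supposed algorithm on the constructed task, and accept if it loads half of the items through a layer of the stated size. A planted graph is accepted with probability at least $1/2-o(1)$.

An accepted graph has $t/2$ vertices covered by at most $k^2/(64n)$ independent sets. One of these has at least $4nt/D$ vertices. The first moment bound shows that, with probability $1-o(1)$, every independent set of $G(t,D/t)$ has at most $2t(\ln D)/D<4nt/D$ vertices. The test thus contradicts Hypothesis KS. □

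## VI. Conclusion

Consider a task that can be performed through $n$ hidden neurons. With complete responses, it can be loaded efficiently through $n$ neurons [2]. With adversarial don't cares and $n\ge2$, no number of neurons depending only on $n$ suffices, even for a small fraction of the items, unless P = NP. With random don't cares and fixed $\varepsilon$, the answer is $2n\pm O(\log n)$. The upper bound is unconditional, and the lower bound rests on Hypothesis KS. Under that hypothesis, then, no task and no erasure rate is essentially harder than symmetric planted coloring.

Two questions remain. The factor in the running time that depends on $n$ is doubly exponential, although Theorem III.1 avoids it when $c\le kL^{O(1)}$. Also, our algorithm leaves an $\varepsilon$ fraction of the items unloaded. We conjecture that every item can be loaded with a width depending only on $n$. The obstacle is a rare response that lies very close to several frequent ones.
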